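# The Limits of Data-Driven Model Reduction in a Bayesian Darcy Flow Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven model reduction builds the reduced basis for an inverse problem after the observations are known. We determine how much this can gain for periodic Darcy flow in two dimensions. The log-permeability has a truncated Gaussian prior with Fourier coefficients of size $|n|^{-\alpha}$, for an integer $\alpha\ge12$. Fourier coefficients of the pressure are observed at a small noise level $\sigma$, and the Hellinger error of the posterior is averaged over the data.

For $m\le\sigma^{-4/\alpha}$, every Galerkin space of dimension $m$, however it depends on the data, has error at least of order $\min\{1,\sigma^{-2}m^{-\alpha-1/2}\}$. Under a stability condition, which we verify in an example, Fourier modes together with one snapshot and one adjoint state attain this rate, up to an additive positive power of $\sigma$. Adjoint-free snapshot algorithms that make $m$ full solves, including those of Cui, Marzouk and Willcox, produce reduced posteriors with error at least of order $\min\{1,\sigma^{-1}m^{-\alpha/2}\}$. A Fourier basis that ignores the data already attains this slower rate. For a family of band-limited priors of small amplitude, two basis vectors suffice, whereas those algorithms need a number of solves proportional to the parameter dimension.

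**Keywords:** model reduction; inverse problem; lower bounds; Hellinger distance; adjoint state

## 1. Introduction and motivation

Sampling the posterior of a PDE-governed inverse problem takes many forward solves, so the PDE is often replaced by its Galerkin projection onto a small space. Cui, Marzouk and Willcox [1] proposed to span this space by snapshots collected while a Markov chain explores the posterior. In a nine-parameter porous flow problem, their basis was far more accurate than one trained on the prior, and it became smaller as the noise decreased. They also suggested that the approach may scale better with the parameter dimension than offline reduction does. Their analysis, which builds on [2], does not say how many basis vectors are needed.

We answer this question for a random-field version of their test problem, specified in Section 2, in which the numbers of parameters and observations grow as $\sigma\to0$. The prior is smooth ($\alpha\ge12$), and the lower bounds are for small $\sigma$ and $m\le\sigma^{-4/\alpha}$. There are three findings.

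1. **The best data-driven rate is $\sigma^{-2}m^{-\alpha-1/2}$.** No Galerkin space of dimension $m$ does better (Theorem 5). Under a stability condition, a space with only two data-dependent vectors attains this rate, up to an additive term $\sigma^{(\alpha-11)/(\alpha+1)}$ (Theorem 12).
2. **Posterior exploration does not improve on the offline rate $\sigma^{-1}m^{-\alpha/2}$.** This holds for any method that sees the data through $m$ posterior draws and $m$ adaptively chosen linear functionals (Theorem 8). It covers the reduced posteriors that both algorithms of [1] produce with $m$ full solves, provided their proposals do not use derivatives of the full likelihood.
3. **The loss can be proportional to the parameter dimension.** For suitable band-limited priors with $N_p$ parameters, two basis vectors give error $O(N_p^{-1/2})$. The methods in item 2 have error close to one unless their budget is of order $N_p$ (Theorem 13).

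All rates are capped at order one. The first rate is the square of the second divided by $\sqrt m$.

Upper bounds for reduced basis posteriors are given in [3, 4] and, for linear problems, in [5]. Chen and Ghattas [4] use adjoint states of the data misfit, following the primal–dual approach to reduced outputs [6], and we use the same device. Rim and Welper [7] bound the attainable accuracy of reduced outputs, without considering posteriors. Zahm et al. [8] reduce the parameter space and retain the full state equation.

The closest optimality results are those of Spantini et al. [9] and Carere and Lie [10] for linear Gaussian problems. There, a low-rank map from data to posterior mean leaves an error governed by the sum of the discarded Hessian eigenvalues. A low-rank covariance update leaves an error governed by the sum of their squares. Our two rates reflect the same distinction. However, those results optimize over Gaussian approximations of a prescribed form. A Galerkin model for an unknown permeability is nonlinear in the parameter, and its misfit Hessian need not have low rank. To our knowledge, matching bounds over all data-dependent Galerkin spaces were not previously available for a nonlinear inverse problem, nor was a lower bound for snapshot selection during sampling.

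Section 2 fixes the model, and Section 3 reduces the lower bounds to a single frequency band. Sections 4 and 5 prove the two lower bounds. Section 6 gives the constructions, and Section 7 concludes.

## 2. Problem setup

### 2.1. Posterior formulation

Let $\mathbb T=\mathbb R^2/2\pi\mathbb Z^2$ carry normalized Lebesgue measure, with coordinate $r$ and real orthonormal Fourier basis $(e_n)_{n\in\mathbb Z^2}$. Put $\langle n\rangle=(1+|n|^2)^{1/2}$. We write $\|\cdot\|_s$ for the Sobolev norm with weights $\langle n\rangle^s$, $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_\infty$ for the supremum norm. Let $\mathcal F_N=\operatorname{span}\{e_n:0<|n|_\infty\le N\}$, with orthogonal projector $\Pi_N$.

Fix a smooth source $q\ne0$ of mean zero. The pressure $u(x)$ is the mean-zero solution of

$$A(x)u:=-\nabla\cdot(e^x\nabla u)=q .$$

Fix an integer $\alpha\ge12$ and an amplitude $\tau>0$. Given $\sigma$, let $K$ be a power of two with $\sigma^{-3/\alpha}\le K\le\sigma^{-1}$, and put $\Pi=\Pi_K$. The prior $\pi_0$ is the law of

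$$x=\tau\sum_{0<|n|_\infty\le K}\langle n\rangle^{-\alpha}g_ne_n .$$

The $g_n$ are independent standard Gaussians, conditioned so that the average of $g_n^2$ over each shell $\{2^{j-1}<|n|_\infty\le2^j\}$ is at most 2. This truncation makes the forward model bounded and Lipschitz, as assumed in [1].

The support $\mathbb X$ of $\pi_0$ is convex and closed under deletion of coefficients. It is bounded in $H^{\alpha-2}$, and for $x\in\mathbb X$,

$$
\begin{aligned}
\|x-\Pi_Nx\|_s&\lesssim N^{s+1-\alpha}\quad(s\le\alpha-2),\\
\|\Pi_Nx\|_s&\lesssim N^{s+1-\alpha}\quad(s\ge\alpha),\\
\|x-\Pi_Nx\|_\infty&\lesssim N^{2-\alpha}.
\end{aligned}\tag{1}
$$

The data are $y=\Pi u(x)+\sigma\xi$, where $\xi$ is standard Gaussian in $\mathcal F_K$. The posterior is $\pi\propto e^{-\Phi}\pi_0$, with $\Phi(x)=\|\Pi u(x)-y\|^2/(2\sigma^2)$.

For a subspace $V$ of mean-zero $H^1$ functions, the Galerkin solution $u_V(x)\in V$ is defined by

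$$a_x(u_V,v):=\int e^x\nabla u_V\cdot\nabla v=\langle q,v\rangle\qquad(v\in V).$$

Replacing $u$ by $u_V$ defines $\Phi_V$ and $\pi_V$.

As in [1], $d_H(\mu,\mu')^2=1-\int\sqrt{d\mu\,d\mu'}$, and we call the integral the *affinity*. The error of an approximation $\hat\pi$ is

$$\mathcal E(\hat\pi)=\big(\mathbb E\,d_H(\pi,\hat\pi)^2\big)^{1/2}.$$

The expectation is over data generated from the prior and over any randomness in the construction. All constructions are assumed measurable.

Constants may depend on $\alpha$, $\tau$, $q$ and on numbers fixed in a statement, but never on $\sigma$, $K$, $N$ or $V$. Limits are taken as $\sigma\to0$, and $\wedge$ denotes the minimum. We put

$$M=\lceil\sigma^{-1/(\alpha+1)}\rceil,\qquad\text{so that}\quad\sigma M\asymp M^{-\alpha}.$$

Since $\mathbb E\|\xi\|_{-1}^2\lesssim\log K$, Gaussian concentration gives, for small $\sigma$,

$$\mathbb P\{\|\xi\|_{-1}>M^{1/4}\}\le e^{-c\sqrt M}.\tag{2}$$

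### 2.2. Regularity of the forward model

**Lemma 1.** *The following hold uniformly in $x\in\mathbb X$, for integers $s$ and mean-zero $f$.*

(i) *If $-1\le s\le\alpha-2$, then $\|A(x)^{-1}f\|_{s+1}\lesssim\|f\|_{s-1}$ and $\|Du(x)h\|_{s+1}\lesssim\|h\|_s$.*

(ii) *If $3\le s\le\alpha+2$, then*
$$\|A(x)^{-1}f\|_{s+1}\lesssim\|f\|_{s-1}+\|x\|_s\|f\|_2,\qquad\|Du(x)h\|_{s+1}\lesssim\|h\|_s+\|x\|_s\|h\|_3 .$$

(iii) *As maps from $L^\infty$ to $H^1$, $u$ and $u_V$ have bounded derivatives of orders zero to three, uniformly in $V$.*

(iv) *For $s=0,1,2$, $\|u(x)-\Pi_Nu(x)\|_s\lesssim N^{s-\alpha}$. If $V\supset\mathcal F_N$, then $\|u(x)-u_V(x)\|_s\lesssim N^{s-\alpha}$ for $s=0,1$.*

*Proof.* The function $v=A(x)^{-1}f$ solves $-\Delta v=\nabla x\cdot\nabla v+e^{-x}f$, and $\mathbb X$ is bounded in $C^8$. The first bound in (i) follows from Lax–Milgram for $s=0$, from this equation for $s=1,2$, and by duality for $s=-1$.

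For $s\ge3$, use the Moser inequalities [11, Ch. 13]
$$\|vw\|_s\lesssim\|v\|_\infty\|w\|_s+\|v\|_s\|w\|_\infty,\qquad\|e^{\pm x}\|_s\lesssim1+\|x\|_s .$$
Since $\|\nabla v\|_\infty+\|f\|_\infty\lesssim\|f\|_2$, they give
$$\|v\|_{s+1}\lesssim\|v\|_s+\|f\|_{s-1}+\|x\|_s\|f\|_2.$$
Induction proves the first bound in (ii), and hence the remaining cases of the first bound in (i). In particular, $\|u(x)\|_{s+1}\lesssim1+\|x\|_s$. The bounds for $Du$ follow by applying these estimates and the product inequality to

$$A(x)Du(x)h=\nabla\cdot(e^xh\nabla u)=e^x\nabla u\cdot\nabla h-qh.\tag{3}$$

For (iii), differentiate the Galerkin equation repeatedly and use uniform coercivity.

For (iv), (1) and (i) give $\|u(x)-u(\Pi_Nx)\|_s\lesssim N^{s-\alpha}$, while (ii) gives $\|u(\Pi_Nx)\|_{\alpha+1}\lesssim N$. This proves the first claim. The second follows from Céa's lemma and Aubin–Nitsche duality. ∎

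## 3. Reduction to one frequency band

Both lower bounds concern frequencies somewhat higher than those the budget can resolve. Once all other coefficients are fixed, the inverse problem on these frequencies is almost linear.

Let $N$ and $L\ge8$ be powers of two. Let $J=\{n:N<|n|_\infty\le LN\}$, with projector $\Pi_J$. The band $J$ contains the boxes

$$I_1=\{n:2N<n_1,n_2\le3N\},\qquad I_2=I_1+((L-3)N,0).$$

We extend linear maps to complex functions and write $\chi_n=e^{in\cdot r}$.

**Lemma 2.** *There are $L$ and $c_1>0$ such that, for all large $N$ and all $x\in\mathbb X$,*

$$\sum_{n\in I_1}\|\Pi_JDu(x)\chi_n\|^2\ge2c_1,\qquad\sum_{n\in I_2}\|Du(x)\chi_n\|^2\le c_1 .$$

*Proof.* For $n\in I_1$, put $\phi_n=i|n|^{-2}\,n\cdot\nabla u$. By (3) and direct differentiation,
$$A(x)\big(Du(x)\chi_n-\phi_n\chi_n\big)=b_n\chi_n,$$
where $b_n$ is bounded in $C^2$. Thus $\|b_n\chi_n\|_{-2}\lesssim N^{-2}$. Also $n+l\in J$ whenever $|l|_\infty\le N$. Lemma 1 therefore gives

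$$\|\Pi_JDu(x)\chi_n\|\ge\|\Pi_N\phi_n\|-CN^{-2}\ge|n|^{-2}\|n\cdot\nabla u\|-C'N^{-2}.$$

The uniform distribution on $I_1$ has covariance $\frac{N^2-1}{12}I$. Hence $\sum_{I_1}\|n\cdot\nabla u\|^2\gtrsim N^4\|\nabla u\|^2$, and $\|\nabla u\|\gtrsim\|q\|_{-1}>0$. This proves the first inequality with $c_1$ independent of $L$. By Lemma 1(i) with $s=-1$, the second sum is at most $CL^{-2}$, so it suffices to take $L$ large. ∎

Fix this $L$, and suppose that $M\le N\lesssim\sigma^{-2/\alpha}$. Then $LN\le K$ for small $\sigma$. Write

$$x=x^\circ+Wg,\qquad Wg=\tau\sum_{n\in J}\langle n\rangle^{-\alpha}g_ne_n .$$

Under the prior, $x^\circ\in\mathbb X$ and $g\in\mathbb R^J$ are independent. The vector $g$ is a standard Gaussian conditioned on a set $\mathcal G$ of probability $1-O(e^{-cN^2})$. On $\mathcal G$ we have $|g|\lesssim N$ and $\|Wg\|_\infty\lesssim N^{2-\alpha}$.

Define an *auxiliary model* $\tilde{\mathbb P}$ in which $x^\circ$ has the same law, $g$ is an unconditioned standard Gaussian, and

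$$y=\Pi u(x^\circ)+\sigma(Bg+\xi),\qquad B=\sigma^{-1}\Pi Du(x^\circ)W.$$

By Lemma 1(i), $\|B\|\lesssim\sigma^{-1}N^{-\alpha-1}\le1$. In this model, the law of $g$ given $(x^\circ,y)$ is

$$\nu=\mathcal N\big(\sigma^{-1}\Gamma B^*(y-\Pi u(x^\circ)),\ \Gamma\big),\qquad cI\preceq\Gamma=(I+B^*B)^{-1}\preceq I.\tag{4}$$

For an approximation $\hat\pi$, let $\hat\nu$ be a version of the conditional law of $g$ given $x^\circ$ under $\hat\pi$.

**Lemma 3.** *For each $\eta\in(0,1)$ there is $\beta\in[\frac12,1)$ with the following property. Fix $c>0$, and let $\delta>0$ satisfy $\sigma^{-1}N^{4-2\alpha}=o(1\wedge\delta)$. If*

$$\tilde{\mathbb P}\{d_H(\nu,\hat\nu)\ge\beta\wedge c\delta\}\ge\beta,$$

*then $\mathcal E(\hat\pi)\ge\eta\wedge(c\delta/3)$ for small $\sigma$.*

*Proof.* On $\mathcal G$, Lemma 1(iii) shows that the conditional means of $y$ in the two models differ by $O(N^{4-2\alpha})$. The two joint laws of $(x,y)$ are therefore at Hellinger distance $O(\sigma^{-1}N^{4-2\alpha})$.

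Adjoin the random seed of the construction to $y$. Then $\mathcal E(\hat\pi)$ is the Hellinger distance between $\mathbb P(dx,dy)$ and $\hat\pi(dx)\mathbb P(dy)$. By the triangle inequality, it differs by $O(\sigma^{-1}N^{4-2\alpha})$ from its analogue $\tilde{\mathcal E}$ in the auxiliary model.

Put $\epsilon=\beta\wedge c\delta$. Disintegrating over $(x^\circ,y)$ and applying Cauchy–Schwarz gives

$$1-\tilde{\mathcal E}^2\le\Big(\tilde{\mathbb E}\,\big[1-d_H(\nu,\hat\nu)^2\big]^2\Big)^{1/2}\le(1-\beta\epsilon^2)^{1/2}.$$

Choose $\beta$ with $1-(1-\beta^3)^{1/2}>\eta^2$. This settles the case $\epsilon=\beta$. If $\epsilon=c\delta$, then $\tilde{\mathcal E}^2\ge\beta\epsilon^2/2\ge(c\delta/2)^2$, which settles the other case. ∎

## 4. Lower bound for arbitrary reduced bases

The misfit Hessian of a Galerkin model is a low-rank form plus a multiplication operator. The multiplier depends on $V$, and we have no useful control of it. We eliminate it by comparing the two translated boxes. Hessian rank was used in a related way by Mignon and Ressayre [12] to bound the size of determinantal representations.

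**Proposition 4.** *There is $c_2>0$ with the following property. If $\dim V\le c_2N^2$, then for all $x^\circ$ and $y$, the Hessian $H$ of $g\mapsto\Phi_V(x^\circ+Wg)$ at zero satisfies, in Frobenius norm,*

$$\|B^*B-H\|_F\gtrsim\sigma^{-2}N^{-2\alpha-1}.$$

*Proof.* Evaluate all quantities at $x^\circ$, and put $m=\dim V$. Define $z\in V$ by $a_{x^\circ}(z,v)=\langle\Pi u_V-y,v\rangle$ for $v\in V$.

If $Du_Vh=0$, differentiating the Galerkin equation twice gives
$$a_{x^\circ}(D^2u_V[h,h],v)=-\int e^{x^\circ}h^2\,\nabla u_V\cdot\nabla v\qquad(v\in V).$$
For such $h$, therefore,

$$\sigma^2D^2\Phi_V[h,h]=\int wh^2,\qquad w=-e^{x^\circ}\nabla u_V\cdot\nabla z\in L^1 .$$

The kernel of $Du_V$ has codimension at most $m$. Hence $\sigma^2D^2\Phi_V$ differs from multiplication by $w$ by a form of rank at most $2m$.

Let $Q$ be the matrix of the Hermitian form $\|\Pi Du\,h\|^2-\sigma^2D^2\Phi_V[h,\bar h]$ in the basis $(\chi_n)_{n\in J}$. Let $Q_1$ and $Q_2$ be its principal submatrices on $I_1$ and $I_2$, identified by translation. The entries $\int w\chi_{n-n'}$ of the multiplication operator are the same on both boxes, so they cancel in $Q_1-Q_2$.

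It follows that $Q_1-Q_2$ differs by a matrix of rank at most $4m$ from the difference $Z$ of the Gram matrices of $(\Pi Du\,\chi_n)$ on the two boxes. The matrix $Z$ has order $N^2$. Its trace is at least $c_1$ by Lemma 2, and its operator norm is at most $CN^{-2}$ by Lemma 1(i). The Eckart–Young theorem gives

$$\|Q_1-Q_2\|_F^2\ge\|Z\|_F^2-4m\|Z\|^2\ge c_1^2N^{-2}-4mC^2N^{-4}.$$

Thus $\|Q\|_F\gtrsim N^{-1}$ if $c_2$ is small. Finally, $B^*B-H=\sigma^{-2}W^*QW$ as forms, and all singular values of $W$ are of order $N^{-\alpha}$. ∎

**Theorem 5.** *For each $\eta\in(0,1)$ there is $c>0$ such that the following holds for all small $\sigma$ and all $1\le m\le\sigma^{-4/\alpha}$. Every space $V$ of dimension at most $m$, chosen as an arbitrary randomized function of $y$, satisfies*

$$\mathcal E(\pi_V)\ge\eta\wedge c\,\sigma^{-2}m^{-\alpha-1/2}.$$

*Proof.* Let $N$ be the least power of two with $N\ge M$ and $c_2N^2\ge m$. Put $\delta=\sigma^{-2}N^{-2\alpha-1}$. Then
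$$\sigma^{-1}N^{4-2\alpha}\le N^{5-\alpha},\qquad\sigma^{-1}N^{4-2\alpha}=\delta\sigma N^5\lesssim\delta\sigma^{1/6},$$
so $\delta$ is admissible in Lemma 3.

With $\tilde{\mathbb P}$-probability tending to one, $\|y\|_{-1}\le C$. Fix such a $y$, together with $x^\circ$ and $V$, and put $R=\log(d\hat\nu/d\nu)$. Outside $\mathcal G$ we have $R=-\infty$. On $\mathcal G$, Taylor's theorem and Lemma 1(iii) give

$$R(g)=p(g)+O(\sigma^{-2}N^{6-3\alpha})=p(g)+O(\delta N^{7-\alpha}),$$

where $p$ is a quadratic polynomial with Hessian $B^*B-H$. By (4) and Proposition 4,

$$\|p\|_{L^2(\nu)}^2\ge\operatorname{Var}_\nu p\ge\tfrac12\|\Gamma^{1/2}(B^*B-H)\Gamma^{1/2}\|_F^2\gtrsim\delta^2.$$

The Carbery–Wright inequality [13] states that $\nu\{|p|\le t\}\le C(t/\|p\|_{L^2(\nu)})^{1/2}$ for any Gaussian $\nu$ and any quadratic $p$, with an absolute constant. Hence

$$\nu\{|R|\le t\}\le C\big(t/\delta+N^{7-\alpha}\big)^{1/2}.$$

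Splitting the Hellinger integrals according to the size of $R$ gives

$$1-d_H(\nu,\hat\nu)^2\le2e^{-t/2}+\nu\{|R|\le t\}^{1/2},$$
$$d_H(\nu,\hat\nu)^2\ge\tfrac12(1-e^{-t/2})^2\,\nu\{|R|>t\}.$$

Take $\beta$ from Lemma 3. With $t$ a large constant, the first inequality yields $d_H(\nu,\hat\nu)\ge\beta$ whenever $\delta$ exceeds a constant $\delta_1$. For $\delta\le\delta_1$, the second inequality, with $t$ a small multiple of $\delta$, yields $d_H(\nu,\hat\nu)\ge c\delta$.

Lemma 3 now applies. The theorem follows because $\delta\gtrsim M\wedge\sigma^{-2}m^{-\alpha-1/2}$ and $M\to\infty$. ∎

## 5. Lower bound for sample-based construction

### 5.1. Access to the data

**Definition 6.** A *sample-based procedure* outputs a probability measure on $\mathbb X$. It knows the model and may use unlimited computation and randomness. It learns about $y$ in only two ways.

1. It receives $T_1$ out of $S$ independent draws from $\pi$, in their original order. The rule selecting them may depend on $y$ and on all $S$ draws.
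2. It asks for at most $T_2$ inner products $\langle y,v\rangle$, choosing each $v$ adaptively.

The procedure has *budget* $T$ if $T_1+T_2+\log\binom{S}{T_1}\le T$.

Up to an additive constant, $\Phi(x)$ depends on $y$ only through $\langle y,u(x)\rangle$. Likewise, the inner products of $y$ with a basis of $V$ determine all of $\pi_V$. The definition therefore covers the following constructions.

- An offline space of dimension $m$ has budget $m$.
- A space spanned by $m$ snapshots, selected in any way from $S$ independent posterior draws, has budget $2m+m\log(eS/m)$.
- The reduced posterior produced by either algorithm of [1] within $T$ full solves has budget $T$. This count includes the initial basis and any pilot runs. Starting from an exact posterior draw adds one.

In the last case, reduced evaluations, their derivatives, and indicators of the output error need no further queries. The number of reduced MCMC steps is thus unrestricted, and proposals may adapt to the whole history. A gradient of the full misfit is not a permitted query, because it requires an adjoint solve with $y$ in the source.

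### 5.2. The lower bound

In this subsection, put $\delta=\sigma^{-1}N^{-\alpha}$, $\zeta=\sigma^{-1}\Pi_Jy$ and $y^\circ=y-\Pi_Jy$. For fixed $(x^\circ,y^\circ)$, write $\nu_\zeta$ for the Gaussian (4).

**Lemma 7.** *There is $c_3>0$ with the following property. Fix $(x^\circ,y^\circ)$, let $\zeta$ be standard Gaussian, and let $\hat\nu$ be determined by at most $c_3N^2$ adaptive linear queries of $\zeta$. For each $\beta\in(0,1)$ there are $c,C>0$ such that*

$$\mathbb P\{d_H(\nu_\zeta,\hat\nu)<\beta\wedge c\delta\}\le Ce^{-c_3N^2/16}.$$

*Proof.* Put $U=\Gamma^{1/2}B^*\Pi_J$. The affinity of $\nu_\zeta$ and $\nu_{\zeta'}$ is $\exp(-|U(\zeta-\zeta')|^2/8)$. Lemmas 1 and 2 give $\|U\|\lesssim\delta/N$ and $\|U\|_F\gtrsim\delta$. Since $\#J\lesssim N^2$, there is $c_3>0$ such that at least $2c_3N^2$ singular values of $U$ are $\gtrsim\delta/N$.

Fix $\hat\nu$ and $\epsilon\le\beta$. We claim that $\{\zeta:d_H(\nu_\zeta,\hat\nu)<\epsilon\}$ is covered by $C_\beta$ balls of radius $C_\beta\epsilon$ in the seminorm $|U\cdot|$.

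For $\epsilon\le1/4$, one ball suffices by the triangle inequality. For $\epsilon>1/4$, put $\theta=1-\beta^2$. Suppose that $\zeta_1,\dots,\zeta_l$ lie in the set and that the corresponding Gaussians have pairwise affinities at most $\theta^2/2$. Taking square roots of densities gives

$$l\theta\le\Big\langle\sqrt{\hat\nu},\sum_i\sqrt{\nu_{\zeta_i}}\Big\rangle\le\big(l+l^2\theta^2/2\big)^{1/2},$$

so $l\le2/\theta^2$. A maximal such family supplies the centers of balls of radius $(8\log(2/\theta^2))^{1/2}$ that cover the set. This proves the claim.

Now condition on the answers to the queries. Then $\hat\nu$ is fixed, and $\zeta$ is a fixed vector plus a standard Gaussian on a subspace of codimension at most $c_3N^2$. On that subspace, $U$ retains $d\ge c_3N^2$ singular values that are $\gtrsim\delta/N$.

A centered Gaussian gives a symmetric convex set at least as much mass as any translate of it [14]. Each covering ball therefore has probability at most $\mathbb P\{\chi^2_d\le C'_\beta\epsilon^2N^2/\delta^2\}$, where $\chi_d^2$ is a chi-squared variable. For $\epsilon=\beta\wedge c\delta$ and small $c$, this is at most $\mathbb P\{\chi_d^2\le d/2\}\le e^{-d/16}$. ∎

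**Theorem 8.** *For each $\eta\in(0,1)$ there is $c>0$ such that the following holds for all small $\sigma$ and all $1\le T\le\sigma^{-4/\alpha}$. The output $\hat\pi$ of every sample-based procedure with budget $T$ satisfies*

$$\mathcal E(\hat\pi)\ge\eta\wedge c\,\sigma^{-1}T^{-\alpha/2}.$$

*Proof.* Take $\beta$ from Lemma 3 and $c$ from Lemma 7, and put $\delta_0=3\cdot2^\alpha/c$. Let $N$ be the least power of two with $\delta\le\delta_0$ and $N^2\ge C_0T$, where $C_0\ge1/c_3$ is chosen below. For small $\sigma$ we have $M\le N\lesssim\sigma^{-2/\alpha}$. Moreover,
$$\sigma^{-1}N^{4-2\alpha}=\delta N^{4-\alpha}=o(1\wedge\delta).$$
Let $\mathcal A=\{d_H(\nu,\hat\nu)<\beta\wedge c\delta\}$. We bound $\tilde{\mathbb P}(\mathcal A)$ by two changes of measure.

First we remove the signal from the band. Under $\mathbb Q$, let $(x^\circ,y^\circ)$ have its auxiliary law, let $\zeta$ be an independent standard Gaussian, and run the procedure on $y=y^\circ+\sigma\zeta$. Under $\tilde{\mathbb P}$, given $(x^\circ,g,y^\circ)$, the vector $\zeta$ is Gaussian with identity covariance and mean $\sigma^{-1}\Pi_Ju(x^\circ)+\Pi_JBg$. For $g\in\mathcal G$, this mean has norm at most $C\delta_0$, by Lemma 1. Cauchy–Schwarz gives

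$$\tilde{\mathbb P}(\mathcal A)\le C_1\mathbb Q(\mathcal A)^{1/2}+o(1),\qquad C_1=e^{C\delta_0^2}.\tag{5}$$

Next we remove the dependence of the draws on $\zeta$. Let $\pi^\circ$ be the posterior of the original model given $y^\circ$ alone. Put $f(x)=\sigma^{-1}\Pi_Ju(x)$, so that $\|f\|\le C\delta_0$ on $\mathbb X$. Then $d\pi/d\pi^\circ$ is proportional to $\ell=\exp(\langle\zeta,f\rangle-\|f\|^2/2)$. By Jensen's inequality,

$$\kappa:=\int\Big(\frac{d\pi}{d\pi^\circ}\Big)^2d\pi^\circ\le\int\ell^2\,d\pi^\circ\int\ell^{-2}\,d\pi^\circ .$$

Gaussian integration in $\zeta$ shows that $\mathbb E_{\mathbb Q}\kappa\le e^{C\delta_0^2}$. We can thus choose $\kappa_0\ge1$, independent of $C_0$, such that $C_1^2\,\mathbb Q\{\kappa>\kappa_0\}\le(1-\beta)^2/4$.

Fix one of the $\binom S{T_1}$ index sets, and run the procedure on the draws with these indices. If the draws came from $\pi^\circ$, they would be independent of $\zeta$ given $(x^\circ,y^\circ)$. Conditioning on them and on the random seed, Lemma 7 would bound the probability of $\mathcal A$ by $Ce^{-c_3N^2/16}$.

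Given $y$, the density of the actual draws relative to $(\pi^\circ)^{\otimes T_1}$ has second moment $\kappa^{T_1}$. Cauchy–Schwarz and a union bound over index sets therefore give

$$\mathbb Q(\mathcal A\cap\{\kappa\le\kappa_0\})\le C\binom S{T_1}\kappa_0^{T_1/2}e^{-c_3N^2/32}.$$

This tends to zero if $C_0$ is large enough. By (5), $\tilde{\mathbb P}(\mathcal A)\le1-\beta$ for small $\sigma$, and Lemma 3 gives $\mathcal E(\hat\pi)\ge\eta\wedge(c\delta/3)$.

By minimality of $N$, either $\delta>2^{-\alpha}\delta_0$ or $N^2<4C_0T$. In the first case $c\delta/3>1$, and in the second $\delta\gtrsim\sigma^{-1}T^{-\alpha/2}$. ∎

This rate is attained by a space that does not depend on the data.

**Proposition 9.** *The space $V=\mathcal F_N$, of dimension $m\asymp N^2$, satisfies $\mathcal E(\pi_V)\lesssim\sigma^{-1}m^{-\alpha/2}$.*

*Proof.* By the chain rule, $\mathbb E\,\mathrm{KL}(\pi\|\pi_V)$ is at most the relative entropy between the joint laws of $(x,y)$ in the full and reduced models. The latter equals $\mathbb E\|\Pi(u-u_V)\|^2/(2\sigma^2)$. Now use Lemma 1(iv) and $d_H^2\le\mathrm{KL}/2$. ∎

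## 6. An optimal data-driven basis

### 6.1. Construction and error bound

The lower bounds hold for every $q$ and $\tau$ allowed in Section 2. To match Theorem 5, we require the inverse problem to be stable.

**Assumption 10.** There is $c_0>0$, independent of $K$, such that $e^x|\nabla u(x)|^2+q\,u(x)\ge c_0$ on $\mathbb T$ for all $x\in\mathbb X$.

The assumption holds for $q=\cos r_1$ and any sufficiently small fixed $\tau$. Indeed, $u(0)=\cos r_1$, so the expression equals one at $x=0$. By Lemma 1(i), it changes by $O(\tau)$ over $\mathbb X$.

The next proof adapts the test function of Bonito et al. [15].

**Lemma 11.** *Under Assumption 10, for $x,x'\in\mathbb X$ and smooth $h$,*
$$\|h\|\lesssim\|Du(x)h\|_2,\qquad\|x-x'\|\lesssim\|u(x)-u(x')\|_2.$$

*Proof.* With $u=u(x)$, integration by parts gives

$$\int hu\,\nabla\cdot(e^xh\nabla u)=-\tfrac12\int h^2\big(e^x|\nabla u|^2+qu\big).$$

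Hence $\|h\|\lesssim\|\nabla\cdot(e^xh\nabla u)\|$, and (3) proves the first claim. For the second, take $h=e^{x'-x}-1$. Then $\nabla\cdot(e^xh\nabla u)=\nabla\cdot\big(e^{x'}\nabla(u(x)-u(x'))\big)$. ∎

Let $\hat x$ minimize the low-frequency misfit
$$\psi(x)=\sigma^{-1}\|\Pi_M(u(x)-y)\|$$
over $\mathbb X\cap\mathcal F_M$. Define the snapshot, residual, adjoint state and reduced space by

$$\hat u=u(\hat x),\qquad\rho=y-\Pi\hat u,\qquad\hat z=A(\hat x)^{-1}\rho,\qquad V=\mathcal F_N+\operatorname{span}\{\hat u,\hat z\}.\tag{6}$$

**Theorem 12.** *Under Assumption 10, for small $\sigma$ and every integer $N\ge1$, the space (6), of dimension $m\asymp N^2$, satisfies*

$$\mathcal E(\pi_V)\lesssim\sigma^{-2}m^{-\alpha-1/2}+\sigma^{(\alpha-11)/(\alpha+1)}.$$

*Proof.* We may assume $\sigma^{-2}N^{-2\alpha-1}\le1$. Then $N\ge M$. Since $(\alpha+1)/(\alpha+\frac12)\le1.04$, Lemma 1(iv) gives

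$$\|u-u_V\|_1\lesssim\sigma M^{8/5},\qquad\|u-u_V\|\lesssim\sigma M^{3/5}\quad\text{on }\mathbb X.\tag{7}$$

We first localize both posteriors and then compare them through a log-concave approximation, in the spirit of [16].

*Step 1: localization.* Let $x^\dagger$ be the parameter that generated the data. Since $\psi(x^\dagger)=\|\Pi_M\xi\|$,
$$\mathbb E\int e^{\psi^2/4}d\pi=\mathbb E\,e^{\|\Pi_M\xi\|^2/4}\le e^{CM^2}.$$
By Markov's inequality and (2), outside an event of probability $O(e^{-c\sqrt M})$ we have

$$\int e^{\psi^2/4}d\pi\le e^{CM^2},\qquad\psi(x^\dagger)\le CM,\qquad\|\xi\|_{-1}\le M^{1/4}.\tag{8}$$

The exceptional event is negligible, so assume (8). Splitting at frequency $M$ and using Lemma 1(iv) gives, for $x\in\mathbb X$,

$$\|u(x)-u(x^\dagger)\|_s\lesssim\sigma M^s(\psi(x)+M),\qquad s=0,2.\tag{9}$$

The difference of the misfits is
$$\Phi_V-\Phi=\sigma^{-2}\big\langle\sigma\xi+\Pi(u(x^\dagger)-u),\,u-u_V\big\rangle+\tfrac12\sigma^{-2}\|\Pi(u-u_V)\|^2.$$
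By (7)–(9), for small $\sigma$,

$$|\Phi_V-\Phi|\le CM^{37/20}+CM^{3/5}(\psi+M)\le M^2+\psi^2/8.$$

Together with (8) and Jensen's inequality, this yields
$$\int e^{\Phi-\Phi_V}d\pi\ge e^{-CM^2},\qquad\int_{\psi>tM}e^{\Phi-\Phi_V}d\pi\le e^{(C-t^2/8)M^2}.$$
For a large constant $t$, both $\pi$ and $\pi_V$ thus give mass at most $e^{-M^2}$ to $\{\psi>tM\}$.

By (1) and Lemma 1(i), $\psi(\hat x)\le\psi(\Pi_Mx^\dagger)\lesssim M$. Hence (9) and Lemma 11 place $\{\psi\le tM\}$ inside the convex set

$$\mathcal B=\{x\in\mathbb X:\|x-\hat x\|\le CM^{2-\alpha}\}.$$

We may therefore condition both posteriors on $\mathcal B$. For $x\in\mathcal B$ and $h=x-\hat x$, (1), (8) and (9) give

$$\|h\|_\infty\lesssim M^{3-\alpha},\qquad\|h\|_3\lesssim M^{5-\alpha},\qquad\|\rho\|_{-1}\lesssim\sigma M.\tag{10}$$

*Step 2: cancellation of the linear term.* Write $A=A(\hat x)$ and $G=Du(\hat x)$. Let $P$ be the $a_{\hat x}$-orthogonal projector onto $V$. Because $\hat u\in V$, we have $u_V(\hat x)=\hat u$ and $Du_V(\hat x)=PG$.

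On $\mathcal B$, replace $\Phi$ and $\Phi_V$ by $\|\Pi Gh-\rho\|^2/(2\sigma^2)$ and $\|\Pi PGh-\rho\|^2/(2\sigma^2)$. By Lemma 1(iii) and (10), each misfit changes by at most

$$C\sigma^{-2}(\|h\|_\infty+\|\rho\|_{-1})\|h\|_\infty^2\lesssim M^{11-\alpha}.\tag{11}$$

The resulting probability measures $\mu$ and $\mu_V$ on $\mathcal B$ are thus within Hellinger distance $O(M^{11-\alpha})$ of the conditioned posteriors. This accounts for the second term of the theorem.

Because $\hat z\in V$,
$$\langle\rho,Gh\rangle=a_{\hat x}(\hat z,Gh)=a_{\hat x}(\hat z,PGh)=\langle\rho,PGh\rangle.$$
The terms linear in $h$ therefore cancel, and

$$\log\frac{d\mu_V}{d\mu}=\frac{b(Gh,Gh)}{2\sigma^2}+\text{const},\qquad b(v,w)=\langle\Pi v,w\rangle-\langle\Pi Pv,Pw\rangle .$$

The measure $\mu$ is a Gaussian conditioned on a convex set, with precision form
$$\|\phi\|_*^2=\tau^{-2}\|\phi\|_\alpha^2+\sigma^{-2}\|\Pi G\phi\|^2.$$
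Such a measure satisfies the logarithmic Sobolev inequality $\mathrm{KL}(\mu'\|\mu)\le\frac12\int|\nabla\log(d\mu'/d\mu)|^2d\mu'$, with gradients measured in the norm dual to $\|\cdot\|_*$ [17]. Hence

$$d_H(\mu,\mu_V)\le\sigma^{-2}\sup_{x\in\mathcal B,\ \|\phi\|_*\le1}|b(Gh,G\phi)|.\tag{12}$$

*Step 3: the quadratic term.* Put $P^\perp=I-P$. Since $V\supset\mathcal F_N$, Céa's lemma and duality give
$$\|P^\perp v\|_1\lesssim N^{-s}\|v\|_{s+1}\quad(s\ge0),\qquad\|P^\perp v\|\lesssim N^{-1}\|P^\perp v\|_1.$$
We also have
$$b(v,w)=\langle\Pi v,P^\perp w\rangle+\langle P^\perp v,\Pi w\rangle-\langle\Pi P^\perp v,P^\perp w\rangle,$$
and $\langle\Pi v,P^\perp w\rangle=a_{\hat x}(P^\perp A^{-1}\Pi v,P^\perp w)$. Consequently,

$$|b(v,w)|\lesssim N^{-2}[v][w],\qquad[v]:=\|P^\perp v\|_1+N^2\|P^\perp A^{-1}\Pi v\|_1.\tag{13}$$

By (1), $\|\hat x\|_{\alpha+2}\lesssim M^3$. Parts (i) and (ii) of Lemma 1 give, respectively,

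$$
\begin{aligned}
[G\phi]&\lesssim\|G\phi\|_1+\|A^{-1}\Pi G\phi\|_3\lesssim\|\phi\|,\\
[G\phi]&\lesssim N^{-\alpha}\big(\|G\phi\|_{\alpha+1}+\|A^{-1}\Pi G\phi\|_{\alpha+3}\big)\lesssim N^{-\alpha}\big(\|\phi\|_\alpha+M^3\|\phi\|_3\big).
\end{aligned}\tag{14}
$$

Apply the first bound to $h-\Pi_Nh=x-\Pi_Nx$ and the second to $\Pi_Nh$. By (1) and (10), $[Gh]\lesssim N^{1-\alpha}$.

If $\|\phi\|_*\le1$, Lemmas 11 and 1(i) give

$$\|\phi\|\lesssim\|G\phi\|_2\lesssim M^2\|\Pi G\phi\|+M^{3-\alpha}\|G\phi\|_{\alpha-1}\lesssim M^{3-\alpha}.$$

Thus $\|\phi\|_3\lesssim M^3\|\phi\|+M^{3-\alpha}\|\phi\|_\alpha\lesssim M^{6-\alpha}$, and (14) gives $[G\phi]\lesssim N^{-\alpha}$. By (12) and (13), $d_H(\mu,\mu_V)\lesssim\sigma^{-2}N^{-2\alpha-1}$. ∎

### 6.2. Scaling with the parameter dimension

The separation becomes much larger when the prior variance is spread over a single band. Take $q=\cos r_1$, and retain in the prior only the shells that make up $J$. There are then $N_p=\#J\asymp N^2$ parameters. In this family, the prior amplitude and the noise level both decrease with $N$.

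**Theorem 13.** *For each $\eta\in(0,1)$ there are $\delta_0,c,C>0$ such that the following hold for this prior, with $\sigma=N^{-\alpha}/\delta_0$ and $N$ a large power of two.*

(i) *Every sample-based procedure with budget at most $cN_p$ has $\mathcal E(\hat\pi)\ge\eta$.*

(ii) *The space $V=\operatorname{span}\{q,z\}$, where $z=(-\Delta)^{-1}(y-\Pi_{N-1}y)$, has $\mathcal E(\pi_V)\le CN_p^{-1/2}$.*

*Proof.* For (i), the proof of Theorem 8 applies with $x^\circ=0$, the same $\delta_0$, and $T\le N^2/C_0$.

For (ii), follow Step 2 above with $\hat x=0$, $\hat u=q$, and $\mathcal B$ equal to the support of the prior. Outside the event in (2), $\|h\|_\infty+\|\rho\|_{-1}\lesssim N^{2-\alpha}$. The left side of (11) is therefore $O(N^{6-\alpha})$.

By (3), $Gh$ has no frequencies with $|n|_\infty<N$. The same is true of $z$, so both are $a_0$-orthogonal to $q$, and $PGh$ is a multiple of $z$. For any $v$ without such frequencies, $\langle\rho,v\rangle=a_0(z,v)$. The linear terms thus cancel again, and (12) holds.

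The frequency restriction also gives $\|Gh\|+\|PGh\|\lesssim N^{-1}\|Gh\|_1\lesssim N^{-1}\|h\|$, and likewise for $\phi$. Since $\|h\|\lesssim N^{1-\alpha}$ and $\|\phi\|\lesssim N^{-\alpha}\|\phi\|_*$, the right side of (12) is $O(\sigma^{-2}N^{-2\alpha-1})=O(N^{-1})$. ∎

### 6.3. Remarks on scope

The results do not contradict the experiments of [1], where the numbers of parameters and sensors are fixed. Nor do they affect the exactness of the full target algorithm, which corrects its reduced posterior with further full solves.

Theorem 5 bounds the dimension of the basis, whereas Theorem 8 bounds the access to the data needed to build it. Neither measures the cost of assembling the reduced system, and Theorem 12 does not count the cost of finding $\hat x$.

The condition $\alpha\ge12$ controls Taylor remainders and has not been optimized. We make no claim for rough priors or for the squared-exponential prior used in [1].

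## 7. Conclusion

Consider the Darcy problem of Section 2 under Assumption 10, and fix a tolerance $\epsilon\in(0,\frac12]$. For all sufficiently small $\sigma$, the least resources needed for $\mathcal E\le\epsilon$ are as follows, up to constants independent of $\epsilon$ and $\sigma$.

| Construction | Resource | Necessary and sufficient |
|---|---|---|
| Offline Galerkin space | dimension | $(\epsilon\sigma)^{-2/\alpha}$ |
| Sample-based procedure | budget | $(\epsilon\sigma)^{-2/\alpha}$ |
| Arbitrary data-dependent Galerkin space | dimension | $(\epsilon\sigma^2)^{-2/(2\alpha+1)}$ |

Although the posterior contracts to a point, every accurate basis must grow polynomially with the signal-to-noise ratio. Knowledge of the data does improve the exponent, but adjoint-free posterior exploration cannot realize that improvement. Adding one snapshot and one adjoint state to a Fourier basis realizes all of it.
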